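# A Short Proof of the Confidence Bound for Self-Normalized Importance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower confidence bound of Kuzborskij, Vernade, György and Szepesvári on the value of a contextual bandit policy. The existing proof combines a general Efron-Stein tail inequality, a stability estimate for resampled data, and an exact bias formula for one-hot rewards. We avoid all three by deleting one observation from the estimator, which controls both its fluctuations and its bias. The only exponential estimate we need comes from a scalar inequality of Delyon, whose proof is included. The argument covers all rewards in $[0,1]$ and all confidence levels, and it gives a smaller concentration term.

## 1 Introduction

Suppose that a *behavior policy* has produced a log of contexts, actions and rewards, and that we wish to certify from this log that a different *target policy* has a high expected reward. The *self-normalized importance weighting* (SN) estimator suits this task because it stays bounded however much the policies disagree. Its random denominator, however, makes it biased and couples its summands.

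Kuzborskij et al. (2021, Theorem 1) proved a finite-sample lower bound on the value based on this estimator, with no truncation of the weights. Their proof measures how the estimator moves when an observation is *replaced* by an independent copy, and feeds the result into a tail inequality of Kuzborskij and Szepesvári (2019). In the corrected version of their paper, the bias is then computed by expanding an expectation over all action sequences, assuming that each context has exactly one rewarding action.

In this paper we only *delete* an observation. What remains of the estimator does not depend on that observation, so it cancels from the corresponding martingale increment. For the same reason, what remains of the denominator factors out of the corresponding term of the mean.

**Contributions.** The bound is stated in Section 3, with its original constants and weaker hypotheses. It is proved in Section 4 from Jensen's and Markov's inequalities and elementary calculus. Section 5 compares the proof with the earlier one and credits its ingredients. The appendices record two by-products: a counterexample to a bias inequality that Kuzborskij et al. left open, and sharper constants.

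## 2 Notation and preliminaries

**Off-policy evaluation for contextual bandits.** We observe independent triples $(X_k,A_k,R_k)$, $k=1,\dots,n$. The context $X_k$ has law $P_X$, and the action $A_k\in\{1,\dots,K\}$ is drawn from $\pi_b(\cdot\mid X_k)$. The reward $R_k\in[0,1]$ has conditional mean $r(X_k,A_k)$. For a fixed target policy $\pi$, let

$$
v_k=\sum_{a=1}^K\pi(a\mid X_k)\,r(X_k,a)\in[0,1],\qquad \bar v=\frac1n\sum_{k=1}^n v_k .
$$

The value of $\pi$ is $v(\pi)=\mathbb E[v_1]$.

**The SN estimator.** Define

$$
W_k=\frac{\pi(A_k\mid X_k)}{\pi_b(A_k\mid X_k)},\qquad Z=\sum_{k=1}^nW_k,\qquad Z^{\setminus k}=Z-W_k,\qquad p_k=\frac{W_k}{Z}.
$$

The estimator is $\hat v=\sum_k p_kR_k$. We use the conventions $0/0=0$, $1/0=\infty$ and $1/\infty=0$, and we write $(s)_+=\max(s,0)$ and $s_1^k=(s_1,\dots,s_k)$.

**Conditioning.** We write $\mathbb E_k$ for expectation given *all* the contexts and the first $k$ action-reward pairs. Thus $\mathbb E_0=\mathbb E[\,\cdot\mid X_1^n]$. Given the contexts, the action-reward pairs are independent, and

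$$
\mathbb E_0[W_kR_k]=\sum_{a:\ \pi_b(a\mid X_k)>0}\pi(a\mid X_k)\,r(X_k,a)\le v_k. \tag{1}
$$

## 3 Confidence bound for the SN estimator

Let $W_k'$ be the weight of a fresh action drawn from $\pi_b(\cdot\mid X_k)$, independently of everything else given the contexts. Put $Z^{(k)}=Z^{\setminus k}+W_k'$.

**Theorem 1.** *For every $x>0$, with probability at least $1-2e^{-x}$,*

$$
v(\pi)\ \ge\ \left(B\,(\hat v-\epsilon)_+-\sqrt{\frac{x}{2n}}\right)_+ ,
$$

*where*

$$
\begin{aligned}
\epsilon&=\sqrt{2(V+U)\left(x+\tfrac12\ln\left(1+V/U\right)\right)},\\
V&=\sum_{k=1}^n\mathbb E\left[\left(\frac{W_k}{Z}+\frac{W_k'}{Z^{(k)}}\right)^2\ \middle|\ W_1^k,X_1^n\right],\qquad U=\mathbb E_0[V],\\
B&=\min\left(\mathbb E_0\left[\frac{n}{\min_kZ^{\setminus k}}\right]^{-1},\ 1\right).
\end{aligned}
$$

**Comments.** This is Theorem 1 of Kuzborskij et al. (2021), without their assumptions that the rewards are one-hot and that $x\ge2$.

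The copies $W_k'$ are needed only to state the result in its original form. The proof sees $V$ through the inequality

$$
\sum_{k=1}^n\left(\mathbb E_k[p_k^2]+\mathbb E_{k-1}[p_k^2]\right)\le V. \tag{2}
$$

To check (2), expand the square in $V$ and drop the nonnegative cross term. In the first square, $W_{k+1},\dots,W_n$ are integrated out, which gives $\mathbb E_k[p_k^2]$. The second square is $p_k^2$ with $W_k'$ in place of $W_k$. Since $W_k'$ is integrated out as well, it gives $\mathbb E_{k-1}[p_k^2]$.

## 4 Proof of Theorem 1

We establish three inequalities:

$$
\underbrace{\hat v-\epsilon\le \mathbb E_0[\hat v]}_{\text{Concentration}},\qquad
\underbrace{B\,\mathbb E_0[\hat v]\le\bar v}_{\text{Bias}},\qquad
\underbrace{\bar v\le v(\pi)+\sqrt{x/(2n)}}_{\text{Concentration of contexts}} .
$$

The second holds almost surely, and each of the others fails with probability at most $e^{-x}$. Chaining them proves the theorem, because $\mathbb E_0[\hat v]$ and $v(\pi)$ are nonnegative.

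The first and third both come from the following uncentered form of an inequality of Delyon (2009).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be bounded and adapted to a filtration with conditional expectations $\mathbb E_0,\dots,\mathbb E_n$. For every $\lambda\in\mathbb R$,*

$$
\mathbb E_0\left[\prod_{k=1}^n\exp\left(\lambda\left(\xi_k-\mathbb E_{k-1}[\xi_k]\right)-\frac{\lambda^2}{6}\left(\xi_k^2+2\,\mathbb E_{k-1}[\xi_k^2]\right)\right)\right]\le1 .
$$

*Proof.* Let $g(u)=1+u+u^2/3>0$. The function $\ln g(u)-u+u^2/6$ vanishes at $0$ and has derivative $u^3/(9g(u))$, so it is nonnegative. This fact and $1+t\le e^t$ give

$$
g(\lambda\xi_k)\ge e^{\lambda\xi_k-\lambda^2\xi_k^2/6},\qquad
\mathbb E_{k-1}[g(\lambda\xi_k)]\le e^{\lambda\mathbb E_{k-1}[\xi_k]+\lambda^2\mathbb E_{k-1}[\xi_k^2]/3}.
$$

Hence the $k$th factor is at most $g(\lambda\xi_k)/\mathbb E_{k-1}[g(\lambda\xi_k)]$, which has mean one under $\mathbb E_{k-1}$. The tower property finishes the proof. $\square$

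**Concentration.** Let $m_k=\sum_{j\ne k}W_jR_j/Z^{\setminus k}\in[0,1]$ be the estimator with observation $k$ deleted. Since $Z\hat v=Z^{\setminus k}m_k+W_kR_k$, we have

$$
\hat v=m_k+p_k(R_k-m_k).
$$

(If $Z=0$, both sides vanish.) As $m_k$ does not involve the $k$th pair, $\mathbb E_k[m_k]=\mathbb E_{k-1}[m_k]$. Setting $\xi_k=\mathbb E_k[p_k(R_k-m_k)]$, we therefore get

$$
D:=\hat v-\mathbb E_0[\hat v]=\sum_{k=1}^n\left(\mathbb E_k[\hat v]-\mathbb E_{k-1}[\hat v]\right)=\sum_{k=1}^n\left(\xi_k-\mathbb E_{k-1}[\xi_k]\right).
$$

Jensen's inequality and $|R_k-m_k|\le1$ give $\xi_k^2\le\mathbb E_k[p_k^2]$. So, by (2),

$$
\frac13\sum_{k=1}^n\left(\xi_k^2+2\,\mathbb E_{k-1}[\xi_k^2]\right)\ \le\ \frac13\sum_{k=1}^n\left(\mathbb E_k[p_k^2]+2\,\mathbb E_{k-1}[p_k^2]\right)\ \le\ V, \tag{3}
$$

and Lemma 1 yields $\mathbb E_0\big[e^{\lambda D-\lambda^2V/2}\big]\le1$ for all $\lambda\in\mathbb R$.

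Fix the contexts, so that $U$ is a constant. If $U=0$, all weights vanish almost surely and $D=\epsilon=0$. Otherwise, average over $\lambda\sim\mathcal N(0,1/U)$. Exchanging the integrals and completing the square gives

$$
\mathbb E_0\left[\exp\left(\frac{D^2}{2(V+U)}-\frac12\ln\left(1+\frac VU\right)\right)\right]\le1 .
$$

The exponent exceeds $x$ exactly when $|D|>\epsilon$. By Markov's inequality, this has probability at most $e^{-x}$.

**Bias.** There is nothing to prove if $B=0$. Otherwise $\mathbb E_0[1/Z^{\setminus k}]\le1/(nB)<\infty$ for every $k$. Delete $W_k$ from the denominator of the $k$th summand of $\hat v$. Conditional independence and (1) then give

$$
\mathbb E_0[\hat v]\le\sum_{k=1}^n\mathbb E_0\left[\frac{W_kR_k}{Z^{\setminus k}}\right]
=\sum_{k=1}^n\mathbb E_0[W_kR_k]\ \mathbb E_0\left[\frac1{Z^{\setminus k}}\right]\le\frac{\bar v}{B}. \tag{4}
$$

**Concentration of contexts.** Apply Lemma 1 to the independent variables $\xi_k=v_k-\frac12$ with their natural filtration. As $\xi_k^2\le\frac14$, we obtain

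$$
\mathbb E\big[e^{\lambda n(\bar v-v(\pi))}\big]\le e^{n\lambda^2/8}.
$$

With $\lambda=\sqrt{8x/n}$, Markov's inequality shows that $\bar v-v(\pi)>\sqrt{x/(2n)}$ has probability at most $e^{x-2x}=e^{-x}$. This proves Theorem 1. $\blacksquare$

## 5 Related work

**The earlier proof.** The only previous proof of the bound that we know is that of Kuzborskij et al. (2021), which rests on Kuzborskij and Szepesvári (2019). Later confidence bounds for this problem, such as those based on logarithmic smoothing (Sakhi et al., 2024) and betting (Ryu et al., 2025), are built on other estimators.

We keep the earlier proof's division into three terms. We also keep the Doob decomposition and the Gaussian mixture, which lie inside the results it cites. The following steps are no longer needed.

1. *The general tail inequality.* The earlier proof uses a semi-empirical Efron-Stein inequality for arbitrary functions of independent variables. This comes from a moment bound that compares each coordinate with an independent copy (Kuzborskij and Szepesvári, 2019, Lemma 1), followed by a theorem on self-normalized pairs. The form actually needed is conditional and has the logarithm added to $x$ rather than multiplied by it; Kuzborskij et al. state that form without proof. Section 4 works with the estimator directly.

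2. *The replacement estimate.* To use that inequality, the effect of resampling an observation must be bounded, which is done by passing through $m_k$ twice. Here $m_k$ cancels from the martingale increment, and no resampled estimator is formed.

3. *The one-hot formula.* The earlier proof computes $\mathbb E_0[\hat v]$ exactly and afterwards discards one weight from each denominator. Discarding it first reduces the argument to (4) and removes the one-hot assumption.

4. *A separate tool for the contexts.* The inequality of Hoeffding (1963), with its usual constant, is a second application of Lemma 1.

**Sources of the ingredients.** The individual tools are known. The deletion identity for weighted averages is in Kuzborskij and Szepesvári (2019), where the left side of (2) also appears in a PAC-Bayesian bound. Subtracting a function that ignores one coordinate is the usual route to the jackknife form of the Efron-Stein variance inequality (Boucheron et al., 2013, Chapter 3).

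The inequality $e^{u-u^2/6}\le1+u+u^2/3$ and its use for martingale differences are due to Delyon (2009, Proposition 12), refining Bercu and Touati (2008). Our proof of Lemma 1 is the standard one (see Bercu and Touati, 2019, Appendix A), applied before centering so that no cross terms arise. Averaging over $\lambda$ is the method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004).

## 6 Conclusions and future work

The confidence bound for the SN estimator follows from deleting one observation, one scalar inequality and one Gaussian integral. No structure is required of the rewards beyond their range. The variance proxy still depends on the order of the observations. It would be interesting to find an equally short argument that uses the observed quantity $\sum_kp_k^2$ instead.

## Appendix A. The bias term with the full denominator

The errata of Kuzborskij et al. (2021, Appendix A) leave open whether

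$$
\mathbb E_0[\hat v]\le\mathbb E_0[1/Z]\sum_{k=1}^nv_k .
$$

This would make the deletion in (4) unnecessary, but it is false even for one-hot rewards.

Take $n=2$, a single context and two actions, with $\pi_b=(\frac12,\frac12)$, $\pi=(\frac14,\frac34)$ and rewards $(1,0)$. The pair $(Z,\hat v)$ equals $(1,1)$, $(2,\frac14)$ and $(3,0)$ with probabilities $\frac14$, $\frac12$ and $\frac14$. The left side is $\frac38=\frac9{24}$, while the right side is $\frac7{12}\cdot\frac12=\frac7{24}$.

## Appendix B. Sharper constants

Let $Q=\frac13\sum_k\left(\mathbb E_k[p_k^2]+2\,\mathbb E_{k-1}[p_k^2]\right)$ be the middle term of (3). Its mean $\mathbb E_0[Q]=\mathbb E_0\big[\sum_kp_k^2\big]$ is the expected reciprocal of the effective sample size.

**Proposition 1.** *Theorem 1 remains true after either one of the following changes:*

- *(a) $\epsilon$ is replaced by $\sqrt{2/3}\,\epsilon$;*
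- *(b) $(V,U)$ is replaced by $(Q,\mathbb E_0[Q])$ in the definition of $\epsilon$.*

*Proof.* The concentration step used only that $V\ge Q$ and $U=\mathbb E_0[V]$. It therefore applies with $V$ replaced by $Q$, which gives (b). By (2), it also applies with $V$ replaced by $\frac23V\ge Q$, which gives (a). $\square$

When $\pi=\pi_b$, we have $V=U=4/n$ and $Q=1/n$, so (b) halves $\epsilon$.
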